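# THE SATURATION ORDER OF THE WEAK GREEDY ALGORITHM FOR CHARACTERISTIC FUNCTIONS OF INTERVALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider the Weak Greedy Algorithm with parameter $1/2\le t<1$ for the dictionary of characteristic functions of intervals in real $L_2[0,1)$, and put $L=\ln\frac1{1-t^2}$. We show that its saturation order is $L/\ln(2+L)$, up to absolute constant factors.

Theorem 2.1 constructs a sum of two characteristic functions and a run of the algorithm whose error after $n$ steps is at least $c(t)n^{-CL/\ln(2+L)}$. Theorem 3.1 shows that every run reproduces every order of best $m$-term approximation below $cL/\ln(2+L)$. The Haar basis has the same approximation spaces as this dictionary, but has no saturation for any $t$.

## 1. INTRODUCTION

We work in the real space $L_2[0,1)$. For an interval $J$ let $U_J:=|J|^{-1/2}\chi_J$. Let $\chi$ be the dictionary of all these functions, and put

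$$\sigma_m(f):=\inf_{y_i,J_i}\Big\|f-\sum_{i=1}^m y_iU_{J_i}\Big\|,\qquad \rho(f):=\sup_J|\langle f,U_J\rangle| .$$

Our starting point is a pair of results of Temlyakov [T1]. By [T1, Theorem 3.3], the dictionary $\chi$ and the Haar basis generate the same approximation spaces of every order. By [T1, Theorem 2.2], greedy selection from the Haar basis is near best, even when each coefficient chosen is maximal only up to a fixed factor $t>0$. We ask how much of the second result can be transferred to $\chi$.

A *step on $J$* replaces $f$ by $f-\langle f,U_J\rangle U_J$, that is, it subtracts on $J$ the mean of $f$ over $J$. We call it a *$t$-step* if $|\langle f,U_J\rangle|\ge t\rho(f)$. A *$t$-run* of $f$ is an infinite sequence of $t$-steps:

$$f_0=f,\qquad f_n=f_{n-1}-b_nU_{J_n},\qquad b_n=\langle f_{n-1},U_{J_n}\rangle,\qquad |b_n|\ge t\rho(f_{n-1}).$$

These are the realizations of the Weak Greedy Algorithm, or weak matching pursuit ([J], [MZ], [T2]). Note that $\|f_n\|^2=\|f_{n-1}\|^2-b_n^2$.

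Define the *saturation order* $\alpha(t)$ as the supremum of those $\alpha$ for which $\sigma_m(f)=O(m^{-\alpha})$ implies $\|f_n\|=O(n^{-\alpha})$ for every $f$ and every $t$-run. Write

$$L:=\ln\frac1{1-t^2},\qquad \Lambda(t):=\frac{L}{\ln(2+L)} .$$

Throughout, $c$ and $C$ denote positive absolute constants that may vary. Our main result is

$$c\Lambda(t)\le\alpha(t)\le C\Lambda(t),\qquad 1/2\le t<1. \tag{1.1}$$

Thus, to guarantee a large order $\alpha$, the accuracy $1-t\le\alpha^{-c\alpha}$ is necessary and $1-t\le\alpha^{-C\alpha}$ is sufficient.

Neither inequality in (1.1) follows from the equivalence of the two dictionaries. DeVore and Temlyakov [DT] showed that adding one vector to an orthonormal basis can slow the algorithm with $t=1$ to the rate $n^{-1/2}$ on a two-term element. The lower estimates of Livshitz and Temlyakov [LT], and the sharp exponent $0.182\ldots$ of Klusowski and Siegel [KS], also use dictionaries built for the purpose. Here the dictionary is prescribed. The closest positive result is Temlyakov's theorem on quasiorthogonal dictionaries [T3]. Its method applies to $\chi$, but gives a range of orders that stays bounded as $t\to1$.

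Section 2 contains the example. A Cantor construction easily gives $\alpha(t)\le CL$ for $t$ near $1$ (Remark 2.1). To gain the factor $\ln L$, we make the algorithm return about $L$ times to almost the same endpoint. Its small errors there are then assembled into about $L$ copies of the initial function. Section 3 proves that no example can do better in order. The main tool is a weighted energy inequality for the Haar coefficients of the residuals.

We need two elementary facts. Functions are extended by zero to $\mathbb R$, and admitting all bounded intervals of $\mathbb R$ does not change $\rho$.

**Remark 1.1.** *If $g$ is constant on each of $N$ intervals (cells) that partition $[0,1)$, then*

$$\|f\|^2\le N\rho(f)^2+\|f-g\|^2. \tag{1.2}$$

Indeed, the projection of $f$ onto such step functions has $N$ orthonormal coefficients, each at most $\rho(f)$ in absolute value. Note also that an $m$-term sum from $\chi$ needs at most $2m+1$ cells.

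**Lemma 1.1.** *Let $g\neq0$ be a compactly supported step function and let $0\le\varepsilon<1/4$. If $\langle g,U_J\rangle^2\ge(1-\varepsilon)\rho(g)^2$, then each endpoint of $J$ lies within $2\sqrt\varepsilon\,|J|$ of a jump of $g$.*

*Proof.* Assume $|J|=1$ and $s:=\int_Jg>0$. Suppose that $g$ is constant within distance $h<1$ of an endpoint. Moving this endpoint by $h$ in each direction gives two integrals with sum $2s$. Hence $2s\le\rho(g)(\sqrt{1+h}+\sqrt{1-h})$, and so $s^2\le(1-h^2/4)\rho(g)^2$. Thus $h\le2\sqrt\varepsilon$. ∎

For a step function the supremum defining $\rho$ is attained. The case $\varepsilon=0$ says that a maximizing interval has its endpoints at jumps (compare [RV]).

## 2. A SLOWLY CONVERGENT RUN

**Theorem 2.1.** *Let $0<t<1$ and let $K\ge2$ be an integer. There are a sum $f$ of two characteristic functions of subintervals of $[0,1)$ and a $t$-run of $f$ such that*

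$$\|f_n\|\ge c(t,K)\,n^{-\gamma}\quad(n\ge1),\qquad \gamma=\frac{L/2+CK}{\ln K}.$$

*For $t\ge1/2$ the choice $K=\lceil2+L\rceil$ gives $\gamma\le C\Lambda(t)$. As $t\to1$, the choice $K=\lceil L/\ln L\rceil$ gives $\gamma=(1/2+o(1))\Lambda(t)$.*

*Proof.* A *copy* of $g$ is a function $y\,g((x-x_0)/h)$ with $y\neq0$ and $h>0$. A $t$-run of $g$ induces a $t$-run of each copy. We say that a run is *in* an interval $A$ if all its intervals lie in $A$. Every function supported in $A$ has a $t$-run in $A$.

**Lemma 2.1.** *Let $f$ and $g$ be supported in intervals $A$ and $B$ with $\operatorname{dist}(A,B)\ge2\sqrt{|A||B|}$. Take $t$-runs of $f$ in $A$ and of $g$ in $B$. Interleave them by always advancing the run whose current residual has the larger $\rho$, choosing the first in a tie. The result is a $t$-run of $f+g$.*

*Proof.* It suffices to show that $\rho(f+g)\le\rho_0:=\max(\rho(f),\rho(g))$ for any functions with these supports. Only intervals $J$ meeting both $A$ and $B$ need attention. For them,

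$$\Big|\int_J(f+g)\Big|^2\le\rho_0^2\big(\sqrt{|J\cap A|}+\sqrt{|J\cap B|}\big)^2\le\rho_0^2|J|.\qquad∎$$

Our initial function is

$$\Phi:=\chi_{[0,1)}+\chi_{[3,4+\delta)},$$

where $\delta>0$ will be chosen below. We also need a family of staircases. Let $V$ be the step function on $[0,42+2\delta)$ with the following five consecutive cells.

| cell | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| length | $1$ | $3$ | $6$ | $3+3\delta$ | $29-\delta$ |
| value | $128$ | $124$ | $28$ | $12$ | $10$ |

For a small $\omega>0$ define

$$T_0:=128\chi_{[0,1)},\qquad T_k:=V+W_k,\qquad W_k(x):=\frac1{64}T_{k-1}\Big(\frac{x-42-2\delta}{\omega}\Big).$$

We assume $2\delta+43\omega\le1$. Then $T_k$ is supported in $[0,43]$. Also $0\le W_k\le2$, and $W_k$ is supported in a subinterval of $[42,43]$ of length at most $43\omega$.

The next lemma splits a copy of $\Phi$ off a staircase.

**Lemma 2.2.** *There are absolute constants $\omega,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $k\ge1$, five $1$-steps transform $T_k$ into*

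$$-\Phi\big((x-1)/3\big)+W_k(x).$$

*Proof.* Take the steps listed below. The last two columns give $\langle\cdot,U_J\rangle^2$ for $\delta=0$, with $W_k$ omitted.

| values before the step | cells chosen | mean | chosen interval | any other interval made of cells |
|---|---|---|---|---|
| $128,124,28,12,10$ | 1, 2 | $125$ | $62500$ | $\le46128$ |
| $3,-1,28,12,10$ | 3, 4, 5 | $13$ | $6422$ | $\le5881$ |
| $3,-1,15,-1,-3$ | 3 | $15$ | $1350$ | $\le841$ |
| $3,-1,0,-1,-3$ | 5 | $-3$ | $261$ | $\le254$ |
| $3,-1,0,-1,0$ | 1 | $3$ | $9$ | $\le3$ |

The means are exact for every $\delta$. In the second row this follows from $494+26\delta=13(38+2\delta)$. The final values $0,-1,0,-1,0$ give the required function.

It remains to check that the steps are optimal when $\delta>0$ and $W_k$ is present. By Lemma 1.1, a maximizing interval either lies in the support of $W_k$, or is a union of cells possibly extended into that support. The gaps in the table are strict. Hence, for small $\delta$ and $\omega$ and uniformly in $k$, the only possible competitors are extensions of the chosen intervals in rows 2 and 4.

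In row 4 an extension decreases the absolute value of the integral and increases the length. In row 2 put $\ell=38+2\delta$. An extension by $y\le1$ gives at most $(13\ell+2y)^2/(\ell+y)$. This does not exceed $169\ell$, the value for the chosen interval. ∎

Fix this $\omega$. The next lemma uses the weakness of the algorithm to produce a staircase from $\Phi$.

**Lemma 2.3.** *Let $N=6K$ and $\delta=c_0(1-t^2)8^{-N}$, where $c_0$ is a sufficiently small absolute constant. Put $\Delta=2^N\delta$. Then $2N+2$ $t$-steps in $[0,4+\delta]$ transform $\Phi$ into*

$$\frac1{128}T_K(43x/\delta)+Z(x),$$

*where $Z$ is supported in $[4-\Delta,4+\delta]$.*

*Proof.* The first summand has the form

$$\chi_{[0,s_*)}\Big(1-\sum_{j=1}^N2^{-j}\chi_{[s_j,\infty)}\Big),\qquad 0<s_j<s_*\le\delta. \tag{2.1}$$

To see this, place downward jumps of sizes $64,32,16,8,4,2$ at the points $4,\ 4,\ 10,\ 42+2\delta,\ 1,\ 13+3\delta$, respectively. Starting from $128$, they produce the values of $V$ and then the initial value $2$ of $W_K$. Induction on $K$ gives (2.1).

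We construct points $r_j\in[4-\Delta,4+\delta]$ so that the residual after $2j$ steps, $j\le N$, is

$$F_j=\Phi-\sum_{i=1}^j2^{-i}\big(\chi_{[s_i,1)}+\chi_{[3,r_i)}\big).$$

Such a function vanishes on $[1,3)$ and lies between $2^{-j}$ and $1$ where $\Phi=1$. It equals $2^{-j}$ on $[\delta,1)\cup[3,4-\Delta)$. Given $F_{j-1}$, put

$$\psi(r):=\int_{s_j}^r(F_{j-1}-2^{-j})\,dx .$$

Then

$$\psi(4+\delta)\ge2^{-j}(\delta-s_j)\ge0,\qquad \psi(4-\Delta)\le\delta-2^{-j}\Delta\le0 .$$

Choose $r_j$ with $\psi(r_j)=0$. The step on $[s_j,r_j)$ subtracts exactly $2^{-j}$, and a further step on $[1,3)$ produces $F_j$. After reaching $F_N$, take steps on $[s_*,1)$ and then on $[3,4-\Delta)$. They leave (2.1) and a function $Z$ with the stated support.

We now check that these are $t$-steps. Before each of them the residual is $2^{-j}(\Psi+h)$ for some $j\le N$. Here $\Psi$ takes the values $(1,0,1)$, $(1,-1,1)$ or $(0,0,1)$ on the cells $[0,1),[1,3),[3,4)$. The function $h$ is supported in $[0,\delta]\cup[4-\Delta,4+\delta]$, and

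$$|\Psi+h|\le2^N,\qquad \|h\|_1\le6\cdot4^N\delta .$$

For the first $\Psi$, both $[0,4)$ and $[0,1)$ are maximizing intervals. For the second, $[1,3)$ is maximizing, and for the third, $[3,4)$. In all cases $\rho(\Psi)\ge1$.

If $|J|\le4^{-N}$, then $|\langle\Psi+h,U_J\rangle|\le1$. Otherwise $|\langle h,U_J\rangle|\le6\cdot8^N\delta$. Hence

$$\rho(\Psi+h)\le\rho(\Psi)+6\cdot8^N\delta .$$

The endpoints of the interval $J$ that we chose are within $\Delta$ of those of a maximizing interval for $\Psi$. Therefore $|\langle\Psi+h,U_J\rangle|\ge\rho(\Psi)-C8^N\delta$. Its ratio to $\rho(\Psi+h)$ is at least $1-Cc_0(1-t^2)\ge t$ if $c_0$ is small. ∎

We can now define the run, taking $c_0$ so small that also $\delta\le\delta_0$. Fix arbitrary $t$-runs of $Z$ in $[4-\Delta,4+\delta]$ and of $T_0$ in $[0,1]$. Use the following two rules.

* For $\Phi$, take the steps of Lemma 2.3. Then interleave the runs of $Z$ and of the copy of $T_K$.
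* For $T_k$ with $1\le k\le K$, take the steps of Lemma 2.2. Then interleave the runs of the copies of $\Phi$ and $T_{k-1}$.

The $n$th step under either rule refers only to steps with smaller indices in the runs being defined. So the rules define infinite runs by induction on $n$. The run of $\Phi$ is in $[0,4+\delta]$, and that of $T_k$ is in $[0,43]$. Lemma 2.1 applies to the pair $[0,\delta]$, $[4-\Delta,4+\delta]$ and to the pair $[1,14]$, $[42,43]$. The same induction therefore shows that all steps are $t$-steps.

The staircase $T_K$ yields $K$ disjointly supported first-generation copies of $\Phi$. The ratio of the norm of the $k$th copy to $\|\Phi\|$ is

$$128^{-1}64^{1-k}\big(3\delta\omega^{k-1}/43\big)^{1/2}\ge\mu:=e^{-L/2-CK}.$$

After $n$ steps, one of these copies has received at most $\lfloor n/K\rfloor$ steps of its own run. Consequently

$$\|\Phi_n\|\ge\mu\,\|\Phi_{\lfloor n/K\rfloor}\| .$$

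This also holds if that copy has not yet appeared. In that case it is obtained from $\Phi_n$ by further steps and restrictions to intervals, none of which increases the norm.

Iterating gives $\|\Phi_n\|\ge\mu^{1+\log_Kn}\|\Phi\|=\mu\|\Phi\|n^{-\gamma}$. The function $f(x)=\Phi(5x)$ proves the theorem. ∎

**Remark 2.1.** Let $t^2\ge1/2$ and $f=\chi_{[0,1)}$. A step on the central interval of length $t^2$ leaves two copies of $f$ to which Lemma 2.1 applies. Repeating this gives a run with $\|f_n\|\ge c(t)n^{-(L+\ln2)/(2\ln2)}$. This already proves saturation, but misses the true order by the factor $\ln L$.

## 3. THE MATCHING ERROR ESTIMATE

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $1/2\le t<1$ and $r=c\Lambda(t)$. Every $t$-run of every $f\in L_2[0,1)$ satisfies*

$$\|f_{2^n}\|\le C(t)\Big(2^{-rn}\|f\|+\sum_{k=0}^n2^{-r(n-k)}\sigma_{2^k}(f)\Big),\qquad n\ge0 .$$

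We derive this from an estimate for a single block of steps.

**Theorem 3.2.** *There are an absolute constant $a>0$ and absolute integers $D,X_0\ge2$ with the following property. If $X\ge X_0$ is an integer and $t^2\ge1-e^{-X}$, then every $t$-run satisfies*

$$\|f_{mX^D}\|\le e^{-aX}\|f\|+e^X\sigma_m(f),\qquad m\ge1 .$$

*Proof of Theorem 3.1.* It suffices to find a power of two $M\ge2$ and a number $r\ge c\Lambda(t)$, both depending only on $t$, such that

$$\|f_{MN}\|\le M^{-r}\|f_N\|+C(t)\sigma_N(f),\qquad N\ge1. \tag{3.1}$$

The theorem then follows by iteration over $N=1,M,M^2,\dots$ and monotonicity of $\|f_n\|$.

If $L\ge X_0$, take $X=\lfloor L\rfloor$ and apply Theorem 3.2 to $f_N$ with $m=2N$. Since $\sigma_{2N}(f_N)\le\sigma_N(f)$, we obtain (3.1) with $M$ the least power of two exceeding $2X^D$. Here $r=aX/\ln M\ge c\Lambda(t)$.

If $L<X_0$, the standard argument suffices (compare [T3]). Put $\sigma=\sigma_N(f)$. For $N\le k<2N$ we have $\sigma_{3N}(f_k)\le\sigma$, so (1.2) gives

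$$\|f_{k+1}\|^2-\sigma^2\le\Big(1-\frac{t^2}{7N}\Big)\big(\|f_k\|^2-\sigma^2\big).$$

Thus $\|f_{2N}\|\le e^{-1/56}\|f_N\|+\sigma$. This is (3.1), because $\Lambda(t)$ is bounded in this range. ∎

For Theorem 3.2 we need to locate the steps relative to the Haar system. Let $H$ range over the orthonormal Haar functions, including the constant, and let $I(H)$ be the dyadic interval supporting $H$.

Form a graph on the half-open dyadic subintervals of $[0,1)$ by joining each interval to its two halves and to its neighbors of equal length. All degrees are at most $5$. Let $d$ denote the graph distance.

For an endpoint $x$ of $J$, let $Q(x,J)$ be the dyadic interval of length in $[|J|,2|J|)$ that contains $x$. For $x=1$ take the last interval of that length. Write $Q_J$ for the choice at the left endpoint. The choices at the two endpoints are equal or are neighbors.

The following is a form of [T1, (3.10)].

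**Lemma 3.1.** *For each integer $l$, at most three Haar functions with $|I(H)|=2^l|Q_J|$ have $\langle U_J,H\rangle\ne0$. They satisfy*

$$d(I(H),Q_J)\le|l|+1,\qquad |\langle U_J,H\rangle|\le\sqrt2\cdot2^{-|l|/2}.$$

*Proof.* Such an $H$ either is constant or has an endpoint of $J$ in the interior of its support. So $I(H)$ and one of the intervals $Q(x,J)$ are nested. This gives the count and the distance. The last inequality follows from $|\langle U_J,H\rangle|\le\min(|J|,|I(H)|)\,(|J||I(H)|)^{-1/2}$. ∎

The next lemma shows that the algorithm cannot move much energy far in this graph. The use of exponential weights is borrowed from Agmon's method for elliptic equations [A].

**Lemma 3.2.** *There is an absolute constant $0<\kappa<1$ with the following property. Let $\varphi$ be bounded and $1$-Lipschitz on the graph, and put*

$$w=e^{\kappa\varphi},\qquad E_w(f):=\sum_Hw(I(H))\langle f,H\rangle^2 .$$

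*If $t^2\ge1/2$, every $t$-run satisfies $\sum_jw(Q_{J_j})b_j^2\le2E_w(f)$.*

*Proof.* Consider one $t$-step $f\mapsto f-bU_J$. Since a Haar function is constant on the two halves of its support,

$$|\langle f,H\rangle|\le\sqrt2\,\rho(f)\le2|b|. \tag{3.2}$$

Put $v_H=\langle f-bU_J,H\rangle^2-\langle f,H\rangle^2$. Then $\sum_Hv_H=-b^2$ and $|v_H|\le5b^2|\langle U_J,H\rangle|$. By Lemma 3.1,

$$\begin{aligned}E_w(f-bU_J)-E_w(f)&=-w(Q_J)b^2+\sum_H\big(w(I(H))-w(Q_J)\big)v_H\\&\le-w(Q_J)b^2\Big(1-15\sqrt2\sum_{l\in\mathbb Z}\big(e^{\kappa(|l|+1)}-1\big)2^{-|l|/2}\Big).\end{aligned}$$

For small $\kappa$ the last factor is at least $1/2$. Now sum over the steps. ∎

*Proof of Theorem 3.2.* Set

$$a=\kappa/64,\qquad D=\lceil6+8/\kappa\rceil,\qquad \eta=e^{-X},\qquad n=mX^D .$$

All estimates below hold once $X$ exceeds an absolute constant. Normalize $f\ne0$ by $\|f\|^2=m$, so that $\sum_jb_j^2\le m$. If the theorem fails, then

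$$\sigma_m(f)^2<\eta^2m,\qquad \|f_j\|^2>e^{-2aX}m\quad(0\le j\le n). \tag{3.3}$$

We shall find one partition with only $CnX^{-2}$ cells on which all these residuals are nearly step functions. This will force a decay that contradicts (3.3). Only the steps $1\le j\le n$ are considered.

*Step 1. Every endpoint is close to an earlier one.* By (3.3), the projection $g^0$ of $f$ onto the step functions of some partition with at most $2m+1$ cells satisfies $\|f-g^0\|^2\le\eta^2m$. Apply to $f-g^0$ steps whose coefficients exceed $\eta$ in absolute value, for as long as possible. There are at most $m$ such steps. We obtain

$$f=g+u,\qquad \|u\|^2\le\eta^2m,\qquad \rho(u)\le\eta,$$

where $g$ has at most $5m$ cells. We call their endpoints, including $0$ and $1$, the knots of $g$.

The function $g_j:=f_j-u$ has at most $7n$ cells, and $\|u\|^2\le\|f_j\|^2/2$. From (1.2) and (3.3) we get

$$\|f_{j-1}\|^2\le28nb_j^2,\qquad b_j^2\ge\frac{e^{-2aX}}{28X^D}\ge e^{-4aX}. \tag{3.4}$$

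In particular $\eta\le\zeta|b_j|$, where $\zeta=e^{-X/2}$. Hence

$$\frac{\langle g_{j-1},U_{J_j}\rangle^2}{\rho(g_{j-1})^2}\ge t^2\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\ge1-5\zeta .$$

Lemma 1.1 now gives the following property.

**(P)** *Each endpoint of $J_j$ is within $5e^{-X/4}|J_j|$ of a knot of $g$ or of an endpoint of some $J_i$ with $i<j$.*

The earlier interval in (P) may be much longer than $J_j$. The next two steps control this difference of scales.

*Step 2. Few steps are far from the large Haar coefficients.* Let $\tau=1/X$. By Lemma 3.1, $\sum_H|\langle U_J,H\rangle|^\tau\le CX$ for every $J$. The coefficients $y_i$ of $g^0$ with respect to its normalized cells satisfy $\sum|y_i|^\tau\le\sum(1+y_i^2)\le4m$. As in [T1, Lemma 3.2], it follows that

$$\sum_H|\langle g^0,H\rangle|^\tau\le CmX .$$

Let $S$ consist of $[0,1)$ and the intervals $I(H)$ with $|\langle g^0,H\rangle|>\eta$. Since $\eta^\tau=1/e$,

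$$\#S\le CmX,\qquad \sum_{I(H)\notin S}\langle f,H\rangle^2\le CmX\eta^2 .$$

Put $R=\lceil X/16\rceil$, and call step $j$ *far* if $d(Q_{J_j},S)\ge R$. Use Lemma 3.2 with $\varphi=\min(d(\cdot,S),R)$. We have

$$E_w(f)\le m+Ce^{\kappa R}mX\eta^2\le2m .$$

By (3.4), each far step has $w(Q_{J_j})b_j^2\ge1$. So there are at most $4m$ far steps.

For each $I\in S$ take its dyadic ancestor of length $\min(1,2^{R+1}|I|)$, together with the neighbors of that ancestor. Let $S'$ be the resulting family, so that $\#S'\le CmX$.

If $d(Q,I)\le R$, then $2^{-R}|I|\le|Q|\le2^R|I|$. Adding the lengths along a path from $I$ to $Q$ shows that every point of $Q$ is within $2^{R+1}|I|$ of $I$. Consequently, if step $j$ is not far and $x$ is an endpoint of $J_j$, there is $P\in S'$ with

$$Q(x,J_j)\subset P,\qquad |P|\le2^{2R+1}|Q(x,J_j)|. \tag{3.5}$$

*Step 3. Few steps are long.* Let $\mathcal A$ be the family of dyadic intervals $Q$ for which there are $P',P\in S'$ with

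$$P'\subset Q\subset P,\qquad |P|\le2^{2R+1}|Q| .$$

We first count this family. Given $Q\in\mathcal A\setminus S'$, choose $P'$ maximal among the members of $S'$ contained in $Q$. Let $P^+$ be the smallest member of $S'$ properly containing $P'$. Then $Q\subset P^+\subset P$. So $Q$ is determined by $P'$ and the integer $\log_2(|P^+|/|Q|)\in[1,2R+1]$. Therefore

$$\#\mathcal A\le(2R+2)\,\#S'\le CmX^2 .$$

Call step $j$ *long* if $Q(x,J_j)\in\mathcal A$ for an endpoint $x$ of $J_j$. We claim that there are at most $CnX^{-3}$ long steps.

At most $m$ steps have $|b_j|>1$. By (3.4), the others fall into at most $X$ classes of the form $\lambda<|b_j|\le2\lambda$. Fix a nonempty class, and let $h$ be the residual just before its first step. By (3.2) and (3.4),

$$|\langle h,H\rangle|\le4\lambda\quad\text{for all }H,\qquad \|h\|^2\le112n\lambda^2 .$$

Put $q=\lceil(4/\kappa)\ln X\rceil$ and $\varphi=-\min(d(\cdot,\mathcal A),q)$. At most $6^q\#\mathcal A$ intervals lie within distance $q$ of $\mathcal A$, and on all others $w\le X^{-4}$. Since $6^q\le6X^{8/\kappa}$, the choice of $D$ gives

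$$E_w(h)\le C\lambda^2\big(mX^{2+8/\kappa}+nX^{-4}\big)\le C\lambda^2nX^{-4}.$$

Each long step in the class has $w(Q_{J_j})b_j^2\ge e^{-\kappa}\lambda^2$. Lemma 3.2, applied to the run starting from $h$, bounds their number by $CnX^{-4}$. Summing over the classes proves the claim.

*Step 4. The partition.* Let $\Gamma$ consist of

* the knots of $g$ and the endpoints of the members of $S'$;
* the endpoints of the intervals of all far steps and all long steps;
* every $X^2$th term in the nondecreasing list of the $2n$ endpoints of $J_1,\dots,J_n$, counted with multiplicity.

Then $\#\Gamma\le CnX^{-2}$. Each component $G$ of $[0,1]\setminus\Gamma$ contains fewer than $X^2$ terms of that list.

Let $x\in G$ be an endpoint of $J_j$. Step $j$ is neither far nor long. Thus (3.5) holds, and $Q(x,J_j)$ contains no member of $S'$. Let $P_G$ be the smallest member of $S'$ containing $x$. It depends only on $G$, because the endpoints of all members of $S'$ belong to $\Gamma$. We have $Q(x,J_j)\subset P_G\subset P$, and hence

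$$2^{-2R-2}|P_G|\le|J_j|\le|P_G| . \tag{3.6}$$

Starting from $x$, apply (P) repeatedly until a point outside $G$ is reached. The step indices decrease, so this takes fewer than $X^2$ moves. By (3.6), each move has length at most $5e^{-X/4}|P_G|$. Therefore

$$\operatorname{dist}(x,\Gamma)\le5X^22^{2R+2}e^{-X/4}|J_j|\le e^{-X/8}|J_j| . \tag{3.7}$$

*Step 5. Conclusion.* Let $\Pi$ be the orthogonal projection onto the step functions with knots in $\Gamma$. Then $\Pi g=g$.

Write each $\chi_{J_j}$ as a difference of two functions $\chi_{[x,\infty)}$. Such a function is constant on $G$ if $x\notin G$. If $x\in G$, it is within $\operatorname{dist}(x,\Gamma)^{1/2}$ of a constant in $L_2(G)$. For $k\le n$, (3.7) and the Cauchy–Schwarz inequality give

$$\|g_k-\Pi g_k\|_{L_2(G)}^2\le X^2e^{-X/8}\sum_{(j,x)}b_j^2,$$

where the sum is over the pairs in which $x\in G$ is an endpoint of $J_j$. Summing over $G$ and using (3.3), we find

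$$\|f_k-\Pi g_k\|^2\le2\eta^2m+4X^2e^{-X/8}m\le\tfrac12\|f_k\|^2 .$$

By (1.2), $\|f_k\|^2\le4\,\#\Gamma\,b_{k+1}^2$ for all $k<n$. It follows that

$$\|f_n\|^2\le m\exp\Big(-\frac n{4\,\#\Gamma}\Big)\le me^{-cX^2}.$$

For large $X$ this contradicts (3.3), and Theorem 3.2 is proved. ∎

We finish by stating the result in terms of the quasinorms of [T1],

$$|f;\alpha,\beta,\chi,L_2|:=\Big(\|f\|^\beta+\sum_{n\ge0}\big(2^{\alpha n}\sigma_{2^n}(f)\big)^\beta\Big)^{1/\beta},$$

with the usual modification for $\beta=\infty$. For a run, let $|(f_n);\alpha,\beta|$ be the same expression with $\|f_{2^n}\|$ in place of $\sigma_{2^n}(f)$.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds for $1/2\le t<1$ and $0<\beta\le\infty$.*

*(i) If $0<\alpha<c\Lambda(t)$, then every $t$-run of every $f\in L_2[0,1)$ satisfies*

$$|f;\alpha,\beta,\chi,L_2|\le|(f_n);\alpha,\beta|\le C(\alpha,\beta,t)\,|f;\alpha,\beta,\chi,L_2| .$$

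*(ii) If $\alpha>C\Lambda(t)$, there are a function $f$ with $\sigma_2(f)=0$ and a $t$-run of $f$ with $|(f_n);\alpha,\beta|=\infty$.*

*In particular, (1.1) holds.*

*Proof.* The left inequality in (i) follows from $\sigma_n(f)\le\|f_n\|$. The right one follows from Theorem 3.1, because convolution with $(2^{-(r-\alpha)k})_{k\ge0}$ is bounded on $\ell_\beta$ when $\alpha<r$ (see [T1, Lemma 3.4]). Part (ii) follows from Theorem 2.1. Taking $\beta=\infty$ gives (1.1). ∎

**Remark 3.1.** A $t$-run is also a $t'$-run for every $t'\le t$. Hence $\alpha(t)$ is bounded for $t<1/2$, while part (i) applies to $1$-runs for every $\alpha>0$. We have not determined the order of $\alpha(t)$ as $t\to0$, or whether $\alpha(t)/\Lambda(t)$ has a limit as $t\to1$. By Theorem 2.1, the upper limit of this ratio is at most $1/2$.
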